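\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Optimal Contraction of Primal-Dual Gradient Optimization\\ and the Instability of Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a primal-dual gradient method can contract. For smooth strongly convex minimization under linear equality and inequality constraints, the optimal factor is the larger of the gradient descent factor and the root of an explicit cubic. A single-loop iteration achieves every larger factor in an explicit constant metric. The matching lower bound allows unlimited memory, adaptive coefficients, parallel evaluations and any metric uniformly comparable with the Euclidean one. Thus the dependence on the constraint matrix can be accelerated within contraction theory, but the dependence on the objective cannot. Moreover, every such method that converges faster than gradient descent by more than a constant factor is exponentially sensitive to its initial point, and we find the order of the smallest possible exponent. For general strongly convex-concave Lagrangians, the plain primal-dual gradient iteration has exactly the optimal contraction factor.
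\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} the problem
\begin{equation}\label{OP}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\quad A_1x=b_1,\quad A_2x\le b_2,
\end{equation}
with $f$ smooth and strongly convex. Stack the constraint data into $A\in\R^{p\times n}$ and $b\in\R^p$, and let $\kappa$ and $\chi$ be the condition numbers of $f$ and $AA^\T$. For a Lagrangian or augmented Lagrangian $\cL$, the basic method of primal-dual gradient optimization (PDGO) is
\begin{equation}\label{PDGO}
x^{k+1}=x^k-\alpha\nabla_x\cL(x^k,\lambda^k),\qquad
\lambda^{k+1}=\lambda^k+\beta\nabla_\lambda\cL(x^k,\lambda^k).
\end{equation}
We ask for the best contraction factor obtainable when the step-sizes, the metric and the iteration itself may all be redesigned.

\subsection*{Background}

An iteration is contracting when any two of its trajectories approach each other geometrically in some metric \cite{LS}. This is stronger than convergence to the optimizer. It also controls the response to small errors and drifting data, and the derivative of the output with respect to the input. For these reasons contraction theory has been advocated as a framework for designing optimization algorithms \cite{SSS,CB}. Its known rates are often much slower than those of accelerated methods. The loss could come from the iteration, from the choice of metric, or from the notion of contraction. Only a lower bound over iterations and metrics can tell these apart.

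\subsection*{Literature review}

Continuous-time primal-dual dynamics were analyzed with non-diagonal quadratic forms in \cite{QL,NVTS}. Su, Shi and Sun \cite{SSS} treated \eqref{PDGO} directly in discrete time, using a constant metric with off-diagonal blocks proportional to $A$. Their factor for equality constraints is at best $1-\Theta(1/(\kappa\chi))$. Contractivity of other primal-dual splittings is studied in \cite{Dirren}. In \cite{OGJ}, the circle criterion and Nevanlinna--Pick interpolation give the factor $1-\Theta(1/\max\{\kappa,\chi\})$ for equality constraints, with a bounded number of matrix products per step.

If only convergence is required, $\Theta(\sqrt{\kappa\chi}\log(1/\varepsilon))$ matrix products are necessary and sufficient for equality constraints \cite{SCKR}. Single-loop methods of this order, with extensions to proximable dual terms, appear in \cite{LG}.

Gradient descent is known to be optimal for convergence on sector-bounded classes, which contain nonconvex functions \cite{LSe,GE}. Our lower bounds use the observation that the differential dynamics of a method face such a class even when $f$ is convex. We combine it with chain constructions in the tradition of \cite{Nes}.

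Attia and Koren \cite{AK} proved that Nesterov's method can amplify a perturbation of its initial point exponentially. They later obtained accelerated methods that are uniformly stable in the sense of learning theory \cite{AK2}. That property concerns perturbations of a fixed size and does not bound a Lipschitz constant.

\subsection*{Contribution}

We find the optimal contraction factor $\tau_*$ for \eqref{OP} exactly (Theorems 1 and 2). It satisfies $1-\tau_*=\Theta(1/\max\{\kappa,\sqrt{\kappa\chi}\})$, and inequality constraints cost nothing extra. We then show that the instability found in \cite{AK} is shared by all accelerated methods (Theorem 3). Finally, we show that \eqref{PDGO} cannot be improved as a contraction when the Lagrangian has no bilinear structure (Theorem 4). In the lower bounds, ``all methods'' refers to the span methods of Definition 2, whose coefficients may depend nonlinearly on the observed data.

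\subsection*{Outline}

Section II fixes the notion of contraction and the class of methods. Section III states the results, Section IV evaluates them on two examples, and Section V concludes. The proofs are in the appendices.

\section{Preliminaries}

\subsection{Notational Conventions}

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\xi\|_M^2=\xi^\T M\xi$. We write $W=AA^\T$. The map $\Pi$ on $\R^p$ leaves the multipliers of the equality constraints unchanged and replaces the others by their positive parts. It is a projection onto a closed convex set, so
\begin{equation}\label{firm}
\|\Pi(\nu)-\Pi(\nu')\|^2\le\ip{\Pi(\nu)-\Pi(\nu')}{\nu-\nu'}.
\end{equation}

\subsection{Contraction Theory}

A method starts from a pair $\zeta=(x^0,\lambda^0)$, updates an internal state, and outputs $x^N(\zeta)$ after $N$ iterations. Its \emph{sensitivity} on a class of problems is
\begin{equation}\label{sens}
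S_N=\sup\frac{\|x^N(\zeta)-x^N(\zeta')\|}{\|\zeta-\zeta'\|},
\end{equation}
where the supremum is over all problems in the class, in all dimensions, and over all $\zeta\ne\zeta'$.

\textit{Definition 1:} A method is \emph{contracting with factor $\tau$} on a class if there is a constant $C$ with the following property. For every problem in the class there are distances $d_0,d_1,\dots$ on the internal states such that any two runs satisfy
\[
d_0\le C\|\zeta-\zeta'\|,\qquad d_{k+1}\le\tau d_k,\qquad \|x^k(\zeta)-x^k(\zeta')\|\le Cd_k.
\]

The distances may come from Riemannian or Finsler metrics that depend on the state, on time and on the problem. Only $C$ must be uniform. Without this requirement, a badly conditioned metric could absorb an arbitrarily long transient. Chaining the three inequalities gives the following.

\textit{Lemma 1:} A method contracting with factor $\tau$ satisfies $S_N\le C^2\tau^N$ for all $N$.

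\subsection{Optimization}

\textit{Assumption 1:} The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0<\mu<L$.

\textit{Assumption 2:} Either there are no constraints, or $\us I\preceq AA^\T\preceq\os I$, where $0<\us<\os$.

Throughout,
\[
\kappa=\frac L\mu,\qquad \chi=\frac{\os}{\us},\qquad m=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad q=\frac rm=\frac{\kappa-1}{\kappa+1}.
\]
Our lower bounds use only equality constraints, so we restrict the behavior of a method only on such problems. There $\cL(x,\lambda)=f(x)+\lambda^\T(Ax-b)$.

\textit{Definition 2:} A \emph{span method} keeps a list $X$ of primal vectors, initially empty, and a list $Y$ of dual vectors, initially containing $Ax^0-b$. Each iteration has three stages.
\begin{enumerate}
\item For some $d\in\operatorname{span}X$, evaluate $\cL(x^0+d,\lambda^0)$ and append $\nabla f(x^0+d)+A^\T\lambda^0$ to $X$.
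\item For some $d\in\operatorname{span}X$, append $Ad$ to $Y$.
\item For some $\nu\in\operatorname{span}Y$, append $A^\T\nu$ to $X$.
\end{enumerate}
A stage may treat finitely many vectors in parallel, their number depending only on the iteration. The output lies in $x^0+\operatorname{span}X$. The coefficients of all linear combinations are continuous functions of the observed values of $\cL$ and of the inner products within each list. These functions may change from one iteration to the next.

\textit{Remark 1:} The class contains \eqref{PDGO}, methods with any schedule of step-sizes and momenta, and methods with continuous adaptive rules. Continuity is used only at one run for each $N$. Hence backtracking and restart tests are also covered, unless a test holds with equality on that run. The definition makes the method work relative to its initial pair. Some condition of this kind is necessary, since a method that discards $\zeta$ has $S_N=0$.

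\section{Main Results}

The function
\begin{equation}\label{hdef}
h(\tau)=1+\frac{8\tau^2}{(1-\tau)^2\left((\kappa+1)\tau+\kappa-1\right)}
\end{equation}
increases from $1$ to $\infty$ on $[0,1)$, and $h(q)=\kappa$. Let $\tau_c\in(0,1)$ solve the cubic equation $h(\tau_c)=\chi$, and define
\begin{equation}\label{taustar}
\tau_*=\max\{q,\tau_c\}.
\end{equation}
Thus $\tau_*=q$ if $\chi\le\kappa$. If $\chi\ge\kappa$, then $R=(1+\tau_*)/(1-\tau_*)\ge\kappa$ solves $R^2=\kappa\chi+(\kappa-1)(\chi-R)/(R-1)$. It follows that $\sqrt{\kappa\chi}\le R\le\sqrt{(\kappa+1)\chi}$.

\subsection{An Optimal Contracting Iteration}

Choose $\tau\in[\tau_*,1)$ and $\sigma\in[\os,h(\tau)\us]$, and set
\[
\theta=\frac{\tau-q}{2q},\qquad \beta=\frac{\mu(1+\tau)}{\sigma(1-\tau)},\qquad c=\frac{(1-\tau)^2}{2\tau(1+\tau)}.
\]
The state is $\xi=(u,v,y,z)\in\R^n\times\R^n\times\R^p\times\R^p$. Starting from $u^0=v^0=x^0+A^\T\lambda^0/\mu$ and $y^0=z^0=\lambda^0$, iterate
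\begin{subequations}\label{ALG}
\begin{align}
x^k&=u^k+\theta(u^k-v^k)-A^\T y^k/\mu, & s^k&=x^k-\nabla f(x^k)/\mu,\\
u^{k+1}&=\tau u^k+(1-\tau)s^k, & v^{k+1}&=-\tau v^k+(1+\tau)s^k,\\
\hat y^k&=\tfrac{1+\tau}2y^k+\tfrac{1-\tau}2z^k, & \hat z^k&=\tfrac{1-\tau}2y^k+\tfrac{1+\tau}2z^k,\\
\hat x^k&=u^{k+1}-A^\T\hat y^k/\mu, & \lambda^{k+1}&=\Pi\big(\hat z^k+\beta(A\hat x^k-b)\big),\\
y^{k+1}&=\tau y^k+(1-\tau)\lambda^{k+1}, & z^{k+1}&=-\tau z^k+(1+\tau)\lambda^{k+1}.
\end{align}
\end{subequations}
If $A^\T y^k$ and $A^\T z^k$ are stored, an iteration costs one gradient, one product with $A$ and one with $A^\T$. On equality constrained problems, \eqref{ALG} is a span method. Define the constant metric $M$ by
\begin{equation}\label{metric}
\|\xi\|_M^2=(1+\theta)\Big\|\mu u-\frac{A^\T y}{1+\theta}\Big\|^2+\theta\,\frac{1-\tau}{1+\tau}\|\mu v\|^2
+c\,y^\T\big(h(\tau)W-\sigma I\big)y+c\,z^\T(\sigma I-W)z.
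\end{equation}
Every term is nonnegative under Assumption 2.

\textit{Theorem 1:} Let Assumptions 1 and 2 hold. The fixed points of \eqref{ALG} correspond to the Karush--Kuhn--Tucker (KKT) pairs of \eqref{OP}, and any two trajectories satisfy
\begin{equation}\label{contr}
\|\xi^{k+1}-\tilde\xi^{k+1}\|_M\le\tau\|\xi^k-\tilde\xi^k\|_M.
\end{equation}
If $\tau>\tau_*$ and $\os<\sigma<h(\tau)\us$, the eigenvalues of $M$ lie between positive constants depending only on $\mu,L,\us,\os,\tau,\sigma$. The method is then contracting with factor $\tau$ in the sense of Definition 1.

\textit{Remark 2:} If $\chi<\kappa$, the factor $\tau_*=q$ itself is attained: take $\os<\sigma<\kappa\us$ and drop $v$, which is unused when $\theta=0$. The metric does not depend on $f$ or $b$, so \eqref{contr} remains true when these change at every iteration. The proof of \eqref{contr} uses only \eqref{firm}, so $\Pi$ may be any proximal map.

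\subsection{The Limit of Contraction}

\textit{Theorem 2:} There is $c_0>0$, depending only on $\mu,L,\us,\os$, such that every span method satisfies
\begin{equation}\label{lower}
S_N\ge c_0\,\tau_*^N\qquad\text{for all }N
\end{equation}
on the class defined by Assumptions 1 and 2. This remains true if the class is restricted to equality constraints and $C^\infty$ objectives.

Lemma 1 and Theorems 1 and 2 now answer the question of Section I.

\textit{Corollary 1:} The infimum of the contraction factors of span methods for \eqref{OP}, over all metrics allowed by Definition 1, equals $\tau_*$.

For $\chi\ge\kappa$, contraction therefore attains the optimal order $\sqrt{\kappa\chi}$ of convergence. For $\chi\ll\kappa$, it needs order $\kappa$ iterations to halve a distance, whereas convergence needs only order $\sqrt{\kappa\chi}$. No redesign of the method or the metric closes this gap.

\subsection{The Instability of Acceleration}

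Theorem 2 leaves open that an accelerated method might contract slowly, or at least have bounded sensitivity. The next theorem excludes both. It concerns unconstrained problems, so it also applies to any class containing them.

\textit{Theorem 3:} Consider a span method on unconstrained problems with minimizer $x^*$.
\begin{enumerate}
\item[(a)] Suppose that $\|x^N-x^*\|\le Ce^{-\gamma N}\|x^0-x^*\|$ for all $N$ and all quadratic $f$ satisfying Assumption 1, where $\gamma>8/(\kappa-1)$. Then, on the class defined by Assumption 1,
\begin{equation}\label{inst}
\liminf_{N\to\infty}\frac{\log S_N}{N}\ge\frac{(\kappa-1)\gamma^2}{8}-\gamma>0.
\end{equation}
\item[(b)] Suppose that $f(x^N)-f(x^*)\le CL\|x^0-x^*\|^2/(N+1)^2$ for all $N$ and all convex quadratic $f$ with $L$-Lipschitz gradient. Then, on the class of convex functions with $L$-Lipschitz gradient,
\[
\liminf_{N\to\infty}\frac{\log S_N}{N}\ge\frac1{2048\,C^2}.
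\]
\end{enumerate}

Gradient descent has $\gamma\approx2/\kappa$. For large $\kappa$, a speed-up by a factor slightly above four thus already forces exponential instability. With $\gamma$ of order $\kappa^{-1/2}$, the exponent in \eqref{inst} stays bounded away from zero as $\kappa\to\infty$.

\textit{Remark 3:} The order $\kappa\gamma^2$ in \eqref{inst} is sharp. Let $\rho=e^{-\gamma}\in[1-\kappa^{-1/2},1-\kappa^{-1}]$, and put $K=\kappa(1-\rho)^2(1+\rho)$ and $B=\kappa\rho^3/(\kappa-1)\le1$. The robust momentum method of \cite{Cyrus} converges as $O(\rho^k)$ under Assumption 1. With $G(y)=y-\nabla f(y)/L$ and $y^0=x^0$, it reads
\[
x^{k+1}=(1-K)x^k+KG(y^k),\qquad y^{k+1}=(1-K-B)x^k+(K+B)G(y^k).
\]
Since $G$ is nonexpansive, the larger of the perturbations in $x$ and $y$ grows by a factor of at most $1+2K$ per step. Hence $S_N\le(1+4\kappa\gamma^2)^N$.

\subsection{General Lagrangians}

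We finally drop the bilinear structure.

\textit{Assumption 3:} The function $\cL$ is $C^2$, with $\nabla^2_{xx}\cL\succeq\mu I$, $\nabla^2_{\lambda\lambda}\cL\preceq-\mu I$ and $\|\nabla^2\cL\|\le L$.

In this setting, an iteration of a span method evaluates $\cL$ and $\nabla\cL$ at finitely many points of $(x^0+\operatorname{span}X)\times(\lambda^0+\operatorname{span}Y)$. It appends the partial gradients to $X$ and $Y$, both initially empty. The output in Definition 1 and in \eqref{sens} is now the pair $(x^N,\lambda^N)$, taken from the same affine space.

\textit{Theorem 4:} On the class defined by Assumption 3, every span method has $S_N\ge(1-\kappa^{-2})^{N/2}$. Equality holds for \eqref{PDGO} with $\alpha=\beta=\mu/L^2$, which contracts in the Euclidean metric.

The upper bound is classical; see, e.g., \cite{Bullo}. The extragradient method converges on this class with factor $1-\Theta(1/\kappa)$ \cite{Tseng}. By Theorem 4, no contraction argument can establish that rate.

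\section{Numerical Examples}

The values below are evaluations of the formulas at the two pairs of condition numbers used in Example 1 of \cite{OGJ}. They are not simulations.

\subsection{Ill-Conditioned Constraints}

Let $\kappa=10^2$ and $\chi=10^6$. Then $1-\tau_*\approx2.0\times10^{-4}$. The corresponding gap is at most about $3\times10^{-10}$ for the equality constrained bound of \cite{SSS}. It is $10^{-6}$ for the method of \cite{OGJ} with its parameter $\ell=1$. Iteration \eqref{ALG} keeps its factor when any of the constraints are inequalities.

\subsection{Ill-Conditioned Objective}

Let $\kappa=10^4$ and $\chi=10^2$. Then $\tau_*=q\approx1-2.0\times10^{-4}$, so the constraints do not slow contraction at all. Any method converging with $\gamma=\kappa^{-1/2}=0.01$ has $S_N\ge1.12^N$ for all large $N$, by \eqref{inst}.

\section{Conclusion}

The best contraction factor of primal-dual gradient methods is $\tau_*$, and a constant metric suffices to approach it. Convergence much faster than gradient descent is possible only at the price of exponential sensitivity. These are worst-case statements over objectives with Lipschitz gradient, and the hard objectives have rapidly varying Hessians. The effect of a bound on third derivatives, and the exact constant in \eqref{inst}, remain open.

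\appendices

\section{Proof of Theorem 1}

At a fixed point, $u=v=s$ and $y=z=\lambda$. Then $x=\hat x=s-A^\T\lambda/\mu$, so $\nabla f(x)+A^\T\lambda=0$ and $\lambda=\Pi(\lambda+\beta(Ax-b))$. These are the KKT conditions. Conversely, every KKT pair gives a fixed point in this way.

Dividing $f$ and the dual variables by $\mu$, we may assume $\mu=1$. From now on each letter denotes the \emph{difference} of its values on the two trajectories. A superscript $+$ marks the next iterate, and $\lambda$ stands for $\lambda^{k+1}$. The function $f-\frac12\|\cdot\|^2$ is convex with $(\kappa-1)$-Lipschitz gradient, and the difference of its gradients is $-s$. Cocoercivity and \eqref{firm} give
\begin{equation}\label{two}
\Big\langle s,\,x+\frac{s}{\kappa-1}\Big\rangle\le0,\qquad \ip{\lambda}{\lambda-\hat z-\beta A\hat x}\le0.
\end{equation}

From \eqref{hdef} one has $(1+\theta)^{-1}+c\,h(\tau)=2/(1+\tau)+c=(1+\tau)/(2\tau)$. Therefore $\|\xi\|_M^2=V_1+V_2+V_3$, where
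\[
V_1=(1+\theta)\|u\|^2+\theta\frac{1-\tau}{1+\tau}\|v\|^2,\qquad V_2=-2\ip{y}{Au},\qquad V_3=y^\T B_1y+z^\T B_2z,
\]
with $B_1=\frac{1+\tau}{2\tau}W-c\sigma I$ and $B_2=c(\sigma I-W)$.

Using $1-\tau+2\theta=2\tau/(\kappa-1)$, we find
\begin{align*}
V_1^+-\tau^2V_1&=(1-\tau)\big\langle s,\,2\tau(u+\theta(u-v))+(1-\tau+2\theta)s\big\rangle\\
&=2\tau(1-\tau)\Big\langle s,\,x+A^\T y+\frac s{\kappa-1}\Big\rangle.
\end{align*}
The updates of $y$ and $u$ give
\[
V_2^+-\tau^2V_2=-2(1-\tau)\ip{\lambda}{Au^+}-2\tau(1-\tau)\ip{y}{As}.
\]
For the last term,
\[
V_3^+-\tau^2V_3=\big\langle\lambda,\;\big((1-\tau)^2B_1+(1+\tau)^2B_2\big)\lambda+2\tau(1-\tau)B_1y-2\tau(1+\tau)B_2z\big\rangle.
\]
The three matrices here are
\begin{align*}
(1-\tau)^2B_1+(1+\tau)^2B_2&=2(1-\tau)\beta^{-1}I,\\
2\tau(1-\tau)B_1&=(1-\tau)\big((1+\tau)W-(1-\tau)\beta^{-1}I\big),\\
-2\tau(1+\tau)B_2&=(1-\tau)\big((1-\tau)W-(1+\tau)\beta^{-1}I\big).
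\end{align*}
Hence $V_3^+-\tau^2V_3=2(1-\tau)\ip{\lambda}{W\hat y+(\lambda-\hat z)/\beta}$. Adding the three identities and using $A\hat x=Au^+-W\hat y$ yields
\[
\|\xi^+\|_M^2-\tau^2\|\xi\|_M^2
=2\tau(1-\tau)\Big\langle s,\,x+\frac s{\kappa-1}\Big\rangle+\frac{2(1-\tau)}\beta\ip{\lambda}{\lambda-\hat z-\beta A\hat x}.
\]
By \eqref{two}, this proves \eqref{contr}.

Under the strict inequalities, $\theta>0$, $h(\tau)W-\sigma I\succeq(h(\tau)\us-\sigma)I\succ0$ and $\sigma I-W\succeq(\sigma-\os)I\succ0$. Together with $\|A\|^2\le\os$, this gives the uniform bounds on $M$. The initialization and the output are linear maps with uniformly bounded norms, so Definition 1 is satisfied. \done

\section{From Linear Replays to Sensitivity}

The lower bounds share one device. A first problem fixes the coefficients of the method. A small perturbation in additional coordinates then evolves linearly with those coefficients, under Hessians that we can choose separately at each query.

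Call a symmetric matrix $H$ \emph{admissible} if $\mu I\preceq H\preceq LI$; the value $\mu=0$ is allowed in Lemma 2. The admissible matrices form a convex set with $H_*=mI$ in its interior.

A \emph{base run} consists of $N$ iterations on an equality constrained problem with $b=0$, a matrix $A_0$ satisfying Assumption 2, and a $C^\infty$ objective $f_0$. We require the Hessians of $f_0$ to stay in a compact subset of the interior of the admissible set. Number the gradient queries of the run, and record all its coefficients.

A \emph{replay} takes place in a new finite-dimensional space. It is specified by a matrix $\hat A$ satisfying Assumption 2, possibly without rows, and a nonzero initial pair $(\bar x,\bar\lambda)$. It repeats the $N$ iterations with the recorded coefficients, the matrix $\hat A$ and $b=0$. Its $i$-th gradient query $w_i$ is answered by $g_i+\hat A^\T\bar\lambda$, where we choose $g_i$. The replay is \emph{realizable} if:
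\begin{enumerate}
\item[(R1)] $g_i=H_iw_i$ for some admissible $H_i$;
\item[(R2)] $(w_i,g_i)=(w_j,g_j)$ whenever queries $i$ and $j$ are the same point in the base run.
\end{enumerate}
Condition (R1) holds as soon as $\|g_i-mw_i\|\le r\|w_i\|$. Indeed, one can take $H_i=mI+tQ$ with $0\le t\le r$, where the symmetric orthogonal matrix $Q$ sends $w_i$ to the direction of $g_i-mw_i$. In particular, (R1) holds for
\begin{equation}\label{Hhat}
g_i=\hat Hw_i\quad\text{whenever}\quad\|\hat H-mI\|\le r,
\end{equation}
\emph{even if $\hat H$ is not symmetric}.

Under Assumption 3 we use the same terms, with $\cL$ in place of $f$ and no constraint matrix. Queries and answers are then primal-dual pairs. A matrix is admissible if it obeys the bounds of Assumption 3, and $H_*=\operatorname{diag}(mI,-mI)$.

\textit{Lemma 2:} If a realizable replay has output $w$, then $S_N\ge\|w\|/\|(\bar x,\bar\lambda)\|$.

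\textit{Proof:} By (R2), we can take $H_i=H_j$ for queries that coincide in the base run. Once these matrices are assigned, the output is a polynomial in them. By continuity, we may move each $H_i$ slightly toward $H_*$ and assume that it is an interior point.

Let $u_i$ be the query points of the base run, and let $\varrho>0$ be less than half the distance between any two distinct ones. Fix a smooth $\psi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\delta<1$ put $\psi(t)=\psi_0(\delta\log(t/\varrho))$ and $\psi(0)=1$, so that $|t\psi'(t)|+|t^2\psi''(t)|=O(\delta)$. Define
\[
f(u,w)=f_0(u)+\tfrac12w^\T H_*w+\tfrac12\sum_i\psi\big(\|(u-u_i,w)\|\big)\,w^\T(H_i-H_*)w,
\]
where the sum is over distinct points. The summands have disjoint supports.

Since $\|w\|\le\|(u-u_i,w)\|$, the Hessian of $f$ is within $O(L\delta)$ of a block-diagonal matrix. Its blocks are $\nabla^2f_0(u)$ and a convex combination of $H_*$ and one $H_i$. Thus the Hessian is admissible everywhere for small $\delta$. Near $(u_i,0)$ we have exactly $f=f_0(u)+\frac12w^\T H_iw$.

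Take $A=\operatorname{diag}(A_0,\hat A)$ and $b=0$. Start the method from $((x^0,\varepsilon\bar x),(\lambda^0,\varepsilon\bar\lambda))$, where $(x^0,\lambda^0)$ is the initial pair of the base run. For $\varepsilon=0$ we recover the base run, with zero second components.

We claim that, as $\varepsilon\to0$, the first component of every query and answer tends to its value in the base run, while the second component divided by $\varepsilon$ tends to its value in the replay. Suppose this holds up to some oracle call. The observed values and inner products then converge to those of the base run. By continuity, the next coefficients converge to the recorded ones, which proves the claim for the next query. For matrix products, the claim for the answer follows by linearity. For gradients, it follows from the exact form of $f$ near $(u_i,0)$.

The same argument applies to the output. The outputs for $\varepsilon$ and $0$ therefore differ by at least $\varepsilon(\|w\|-o(1))$, while the initial pairs differ by $\varepsilon\|(\bar x,\bar\lambda)\|$. \done

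\textit{Lemma 3:} There is a base run with the following property. Suppose queries $i<j$ coincide in the base run, and a replay satisfies (R2) for all queries before $j$. Then $w_i=w_j$. Consequently, (R2) can always be met by repeating the earlier answer.

\textit{Proof:} Let $J$ be the total number of gradient queries. The space consists of blocks $0,\dots,J$, each a copy of $\R^{N+1}$. Let $\mathbf1_i$ be the all-ones vector of block $i$. On every block, $A_0$ is the same positive diagonal matrix, whose square has $N+1$ distinct entries in $[\us,\os]$. Start from $x^0=\mathbf1_0$ and $\lambda^0=0$, with $f_0=\frac m2\|x\|^2$.

Whenever query $i$ is a new point $u_i$, add to $f_0$ the function $\varepsilon_i\phi_i(x)\ip{\mathbf1_i}{x-u_i}$ before answering. Here $\phi_i$ is a smooth radial cutoff, equal to $1$ near $u_i$, whose support avoids all earlier queries. Choose $\varepsilon_i>0$ so that the added Hessian has norm at most $r/(2J)$. Earlier answers are unaffected, so the final $f_0$ defines a base run. By induction, $u_i$ lies in the blocks below $i$, and its answer $a_i$ is $\varepsilon_i\mathbf1_i$ plus a vector in those blocks.

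Every query has the form $P_0(A_0^2)x^0+\sum_iP_i(A_0^2)a_i$. The sum is over the new points, and the $P_i$ are polynomials of degree at most $N$ determined by the recorded coefficients. This representation is unique. Indeed, if such a sum vanishes, its highest block gives $P_i(A_0^2)\mathbf1_i=0$ and hence $P_i=0$; one then descends through the blocks.

Coinciding queries therefore have the same polynomials. In the replay, $w_i$ and $w_j$ are obtained by applying those polynomials of $\hat A^\T\hat A$ to $\bar x$ and to the earlier answers. Hence $w_i=w_j$.

Under Assumption 3, start from the origin of $\R^J\times\R^J$ with $\cL_0=\frac m2(\|x\|^2-\|\lambda\|^2)$. Add the same cutoffs with $(e_i,e_i)$ in place of $\mathbf1_i$, where $e_i$ is the $i$-th unit vector. The answers at new points are then linearly independent in both lists, and the conclusion follows in the same way. \done

\section{Proof of Theorem 2}

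Use the base run of Lemma 3 and answers of the form \eqref{Hhat}. Such replays are realizable.

We describe two replays on square-summable sequences. Truncating all indices at $n$ preserves the bounds on $\hat H$ and $\hat A\hat A^\T$. The output is a fixed polynomial expression in $\hat H,\hat A,\hat A^\T$ applied to $(\bar x,\bar\lambda)$, so the truncated outputs converge as $n\to\infty$. The bound of Lemma 2 therefore holds for these replays as well.

\textit{The factor $q$.} Let $\hat A$ have no rows. On sequences $(t_j)_{j\ge0}$, let $(\hat Ht)_j=mt_j+rt_{j-1}$ with $t_{-1}=0$, and take $\bar x_j=(-q)^j$. Then $\hat H\bar x$ is supported at $j=0$. By induction, after $k$ iterations all vectors in $X$ are supported on $j<k$. The output agrees with $\bar x$ for $j\ge N$, so $S_N\ge q^N$.

\textit{The factor $\tau_c$.} Write $\tau=\tau_c$, $a=\frac12\sqrt{\os-\us}$ and $a_0=\sqrt{\us}$. A primal vector consists of two sequences $(s_j)_{j\ge0}$ and $(t_j)_{j\ge1}$, with the convention $t_0=0$. A dual vector is $(\lambda_j)_{j\ge1}$, with the convention $\lambda_0=0$. Define
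\[
\hat H(s,t)=\big((\mu s_j)_{j\ge0},\,(mt_j+rt_{j-1})_{j\ge1}\big),\qquad
\big(\hat A(s,t)\big)_j=a(s_j-s_{j-1})+a_0t_j.
\]
Then $\|\hat H-mI\|\le r$. Also $\hat A\hat A^\T=a_0^2I+a^2\operatorname{tridiag}(-1,2,-1)$, whose spectrum lies in $[\us,\os]$. The vector $\hat A^\T\lambda$ has $s$-components $a(\lambda_j-\lambda_{j+1})$ and $t$-components $a_0\lambda_j$.

Take $\bar x=(\bar s,\bar t)$ and $\bar\lambda$ with
\[
\bar s_j=\tau^j,\qquad \bar t_j=\frac a{a_0}(1-\tau)\tau^{j-1},\qquad \bar\lambda_j=-\frac{\mu\tau^j}{a(1-\tau)}.
\]
Then $\hat A\bar x=0$. In the vector $\hat H\bar x+\hat A^\T\bar\lambda$, the $s$-components vanish for $j\ge1$. For $j\ge2$, its $t$-components equal
\[
\frac{\tau^{j-2}}{aa_0(1-\tau)}\Big(a^2(1-\tau)^2(m\tau+r)-a_0^2\mu\tau^2\Big).
\]
The bracket vanishes precisely when $h(\tau)=\chi$. So this vector is supported on the coordinates $s_0$ and $t_1$.

Let $V_k$ be the space of primal vectors supported on indices $j\le k$, and let $V_k'$ be $V_k$ enlarged by the coordinate $t_{k+1}$. Let $\Lambda_k$ be the space of dual vectors supported on $j\le k$. We have
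\[
\hat H\bar x+\hat A^\T\bar\lambda\in V_0',\qquad \hat HV_k\subset V_k',\qquad \hat AV_k'\subset\Lambda_{k+1},\qquad \hat A^\T\Lambda_{k+1}\subset V_{k+1},\qquad V_k'\subset V_{k+1}.
\]
Following the three stages of Definition 2, we obtain $X\subset V_k$ and $Y\subset\Lambda_k$ after $k$ iterations. The $s_{N+1}$-component of the output is therefore still $\tau^{N+1}$. Lemma 2 gives $S_N\ge\tau_c^{N+1}/\|(\bar x,\bar\lambda)\|$.

The two bounds together prove \eqref{lower}. \done

\section{Proof of Theorem 3}

Let $n=N+1$, and let $\omega_i=\cos\frac{(2i+1)\pi}{2n}$, $0\le i<n$, be the zeros of the Chebyshev polynomial $T_n$. In part (b) we take $\mu=0$, so that $m=r=L/2$.

For the base run use $f_0(x)=\frac12\sum_i(m-r\omega_i)x_i^2$, with an initial point having no zero coordinate. With the recorded coefficients and a linear gradient $x\mapsto Hx$, every query and the output are obtained by applying a polynomial in $(mI-H)/r$, of degree at most $N$, to the initial point. Let $P=\sum_{k=0}^Nc_kT_k$ be the polynomial of the output. Setting $H=0$ shows that $P(m/r)=1$. Discrete orthogonality gives
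\begin{equation}\label{orth}
\sum_{k=0}^Nc_k^2\le\frac2n\sum_iP(\omega_i)^2.
\end{equation}

\textit{Sensitivity controls the coefficients.} A polynomial of degree at most $N$ is determined by its values at the $\omega_i$. Hence coinciding base queries have the same polynomial, and every replay of the form \eqref{Hhat} is realizable.

Take $\hat H=mI-rQ$, where $Q$ is the rotation of $\R^2$ by an angle $\varphi$. The output has norm $|P(e^{\mathrm i\varphi})|\,\|\bar x\|$, so Lemma 2 gives $|P|\le S_N$ on the unit circle. By the maximum principle, $|P(\omega)|\le S_N\max\{1,|\omega|\}^N$ for all complex $\omega$.

Now $|c_k|\le\frac1\pi\big|\int_0^{2\pi}P(\cos\varphi)e^{\mathrm ik\varphi}\,d\varphi\big|$. Shift the contour to $\varphi+\mathrm it$ and use $|\cos(\varphi+\mathrm it)|\le\cosh t\le e^{t^2/2}$. With $t=k/N$ this gives
\begin{equation}\label{gauss}
|c_k|\le2S_N\,e^{-k^2/(2N)}.
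\end{equation}
This estimate is a counterpart of the low-degree approximation of monomials in \cite{NR}.

\textit{Part (a).} Start from the all-ones vector. The convergence hypothesis and \eqref{orth} give $|c_k|\le\sqrt2\,Ce^{-\gamma N}$ for every $k$.

Put $\eta=2/\sqrt{\kappa-1}$. Since $\cosh\eta\ge1+\eta^2/2=m/r$, we have $0<T_k(m/r)\le e^{k\eta}$. The identity $P(m/r)=1$ then forces $|c_k|\ge e^{-k\eta}/n$ for some $k$. For this $k$,
\[
k\eta\ge\gamma N-\log(\sqrt2\,Cn),\qquad \log S_N\ge\frac{k^2}{2N}-k\eta-\log(2n),
\]
where the second inequality uses \eqref{gauss}. The function $k^2/(2N)-k\eta$ increases for $k\ge N\eta$, and $\gamma/\eta>\eta$. Hence the lower limit of $N^{-1}\log S_N$ is at least $\gamma^2/(2\eta^2)-\gamma$, which is \eqref{inst}.

\textit{Part (b).} Start from $x_i^0=(m-r\omega_i)^{-1/2}$. Since $\sum_i(1-\omega_i)^{-1}=T_n'(1)/T_n(1)=n^2$, we have $\|x^0\|^2=2n^2/L$. The hypothesis becomes $\frac12\sum_iP(\omega_i)^2\le2C$, so $\sum_kc_k^2\le8C/n$ by \eqref{orth}.

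Let $k_0=\lfloor n/(32C)\rfloor$. The Cauchy--Schwarz inequality gives $\sum_{k<k_0}|c_k|\le1/2$, while $\sum_kc_k=P(1)=1$. Thus $|c_k|\ge1/(2n)$ for some $k\ge k_0$. By \eqref{gauss}, $S_N\ge e^{k_0^2/(2N)}/(4n)$, which proves the claim. \done

\section{Proof of Theorem 4}

Put $\tau=\sqrt{1-\kappa^{-2}}$. The operator $F=(\nabla_x\cL,-\nabla_\lambda\cL)$ is $\mu$-strongly monotone and $L$-Lipschitz. For $\alpha=\mu/L^2$, the squared Lipschitz constant of $I-\alpha F$ is therefore at most $1-2\alpha\mu+\alpha^2L^2=\tau^2$. This proves the upper bound.

For the lower bound, use the base run of Lemma 3 and replay it in $\R^{N+1}\times\R^{N+1}$. Let $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. Define unit vectors $p_k\perp E_{k-1}$ by
\[
p_{N+1}=e_{N+1},\qquad p_k=e_k/\kappa+\tau p_{k+1}.
\]
Let $J_k=e_kp_{k+1}^\T-p_{k+1}e_k^\T$. This matrix is skew-symmetric, has norm one and vanishes on $E_{k-1}$. Moreover $J_kp_k=\tau e_k-p_{k+1}/\kappa$, so
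\begin{equation}\label{kill}
(\mu I+\tau LJ_k)p_k=Le_k.
\end{equation}
The quadratic function $\cL_k=\frac\mu2\|x\|^2+\tau L\,x^\T J_k\lambda-\frac\mu2\|\lambda\|^2$ has an admissible Hessian, because $\mu^2+\tau^2L^2=L^2$. Its partial gradients are $\mu x+\tau LJ_k\lambda$ and $-(\mu\lambda+\tau LJ_kx)$.

Start from $(p_1,p_1)$. In iteration $k$, answer by $\nabla\cL_k$, unless the query repeats an earlier point of the base run. In that case repeat the earlier answer. By Lemma 3, this replay is realizable.

Suppose both lists lie in $E_{k-1}$ before iteration $k$. Both components of each query then lie in $p_1+E_{k-1}=\tau^{k-1}p_k+E_{k-1}$. By \eqref{kill}, the answers lie in $E_k$. By induction, both components of the output lie in $\tau^Np_{N+1}+E_N$. Lemma 2 gives $S_N\ge\tau^N$. \done

\end{document}
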